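\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Counting Proof of Unique Recovery of Unknown Processes
in Advection-Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the velocity and the diffusivity of a
one-dimensional advection-diffusion equation from one solution. Chen, Wu and
Xiu proved that both are unique if the solution is nowhere weakly separable.
We give a simpler proof of their theorem, consisting of a dimension count and
one $2\times2$ determinant. It treats the two coefficients together, with no
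case distinction, integrating factor or quadrature. The same argument gives
uniqueness under a weaker hypothesis. Two examples illustrate the conditions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Before the coefficients of a partial differential equation (PDE) are fitted to
data, one would like to know that the data determine them. For spatially
varying coefficients of parabolic equations, this question goes back at least
to Kitamura and Nakagiri \cite{KN}. More recently it has been studied through
linear independence of the candidate terms \cite{SBBK,BHOT}, through the space
spanned by the snapshots of a trajectory \cite{HZZ}, through the kernel of the
difference of two candidate operators \cite{SB}, and through rank conditions
for a drift when the diffusion is known \cite{NM}.

Our subject is the main uniqueness theorem of Chen, Wu and Xiu
\cite[Theorem~3.7]{CWX}. It states that a solution $u(t,x)$ of a
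one-dimensional advection-diffusion equation determines both the velocity and
the diffusivity, provided that $u$ has the form $f_1(t)g_1(x)+f_2(t)g_2(x)$ on
no rectangle. Their proof, the only one we know in the literature, subtracts
the equations for two candidate pairs and then runs two arguments by
contradiction. If the diffusivities differ, an inhomogeneous ordinary
differential equation (ODE) is solved with an integrating factor. If they
agree, that ODE degenerates, and the velocities are compared separately.

The contribution of this paper is one direct argument that replaces both
stages. The hypothesis implies that the snapshots of $u$ span at least three
dimensions on every interval. Removing the constant of integration costs at
most one dimension. The remaining two give, at a dense set of points, two
independent homogeneous linear equations for the two coefficient differences.
So both differences vanish.

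The initial subtraction is taken from \cite{CWX}. The link between linear
independence and Wronskians is classical \cite{Peano,Bocher}, and the only
case we need is the quotient rule. Ratios of solutions, followed by pointwise
linear algebra, were used by Bal and Uhlmann \cite{BU} to recover coefficients
of elliptic equations. No result from any of these papers is assumed below.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:analysis} contains
the proofs, with the main result in Theorem~\ref{thm:main}. The examples are in
Section~\ref{sec:examples}.

\section{Problem Setup}\label{sec:setup}

Let $D\subseteq\mathbb R$ be a connected spatial domain and let $T>0$. By an
\emph{interval} we mean a nonempty open subinterval of $D$. We are given a
solution $u\in C^1([0,T];C^2(D))$ of
\begin{equation}\label{eq:pde}
u_t+\big(\alpha(x)u\big)_x-\big(\kappa(x)u_x\big)_x=0,
\qquad (t,x)\in[0,T]\times D.
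\end{equation}
A pair $(\alpha,\kappa)$ of functions in $C^1(D)$ is \emph{admissible} if
\eqref{eq:pde} holds for this $u$. As in \cite{CWX}, we impose no boundary
condition and no sign condition on $\kappa$.

The \emph{snapshots} of a function $h(t,x)$ are the functions $h(t,\cdot)$,
$0<t<T$, and $V(h)$ is the space of their finite linear combinations. For a
linear space $V$ of functions on $D$, let $\dim_\Omega V$ be the dimension,
possibly infinite, of the space of their restrictions to an interval $\Omega$.
If $V_0$ is the kernel of a linear functional on $V$, then $V$ is spanned by
$V_0$ and at most one more function, so
\begin{equation}\label{eq:count}
\dim_\Omega V_0\ \ge\ \dim_\Omega V-1 .
\end{equation}

\section{Uniqueness Analysis}\label{sec:analysis}

We first express the separability conditions of \cite{CWX} in terms of
dimension. We then treat equations with one unknown coefficient, and finally
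\eqref{eq:pde}. The main theorem does not depend on Section~\ref{sec:one}.

\begin{definition}[\cite{CWX}]
On a rectangle $(T_1,T_2)\times\Omega$, a function is \emph{separable} if it
equals $f(t)g(x)$, and \emph{weakly separable} if it equals
$f_1(t)g_1(x)+f_2(t)g_2(x)$, with all factors of class $C^1$.
\end{definition}

\begin{lemma}\label{lem:dim}
Let $h$ be $C^1$ in each variable. On $(0,T)\times\Omega$, it is separable if
$\dim_\Omega V(h)\le1$, and weakly separable if $\dim_\Omega V(h)\le2$.
\end{lemma}

\begin{proof}
Expand the restricted snapshots in a basis of their span:
$h(t,x)=\sum_i f_i(t)g_i(x)$. The $g_i$ are $C^1$ because the snapshots are.
Point evaluations span the dual of a finite-dimensional function space, so
each coordinate $f_i$ is a linear combination of functions $h(\cdot,x)$ and is
also $C^1$.
\end{proof}

\subsection{Advection equation and diffusion equation}\label{sec:one}

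Both equations have the form $u_t+(\gamma(x)h)_x=0$, where
$\gamma\in C^1(D)$ is unknown. For advection, $h=F(u)$ with a known flux
$F\in C^1(\mathbb R)$, and here $u\in C^1([0,T]\times D)$ is enough. For
diffusion, $h=-u_x$. The next statement therefore covers
\cite[Theorems~3.3 and~3.5]{CWX}.

\begin{theorem}
If $h$ is not separable on $(0,T)\times\Omega$ for any interval $\Omega$, then
$\gamma$ is unique.
\end{theorem}

\begin{proof}
Let $\beta$ be the difference of two candidates for $\gamma$. For each
$v\in V(h)$, the product $\beta v$ is a constant that depends linearly on $v$.
By Lemma~\ref{lem:dim} and \eqref{eq:count}, for every interval $\Omega$ there
is a $v$ with $\beta v=0$ and $v\not\equiv0$ on $\Omega$. Thus $\beta$ has a
zero in every interval, and $\beta\equiv0$ by continuity.
\end{proof}

\subsection{Advection-diffusion equation}

A second unknown coefficient requires one more dimension.

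\begin{theorem}[{\cite[Theorem~3.7]{CWX}}]\label{thm:main}
Suppose that $u\in C^1([0,T];C^2(D))$ solves \eqref{eq:pde} and is weakly
separable on no rectangle $(T_1,T_2)\times\Omega\subseteq(0,T]\times D$. Then
there is only one admissible pair $(\alpha,\kappa)$.
\end{theorem}

\begin{proof}
Let $(\beta,\xi)$ be the difference of two admissible pairs. Subtracting the
two equations shows that, for each $v\in V(u)$, the function $\beta v-\xi v'$
is a constant. This constant is a linear functional of $v$; let $V_0$ be its
kernel. By Lemma~\ref{lem:dim} and \eqref{eq:count},
\begin{equation}\label{eq:two}
\dim_\Omega V_0\ \ge\ 2\qquad\text{for every interval }\Omega .
\end{equation}

Given $\Omega$, use \eqref{eq:two} to choose $v\in V_0$ with no zero on some
interval $J\subseteq\Omega$, and then $w\in V_0$ such that $w/v$ is not
constant on $J$. At some $y\in J$ we have $(w/v)'\ne0$, that is,
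$vw'-v'w\neq0$. The system
\[
\begin{pmatrix} v& v'\\ w& w'\end{pmatrix}
\begin{pmatrix}\beta\\ -\xi\end{pmatrix}=0
\]
is therefore nonsingular at $y$, and $\beta(y)=\xi(y)=0$. Every interval
contains such a point, so $\beta\equiv\xi\equiv0$ by continuity.
\end{proof}

\begin{remark}
The proof in \cite{CWX} is also elementary, and the saving lies in the steps
that disappear. There the relation $\beta u-\xi u_x=c(t)$ is solved as an ODE
for $u$. This requires division by $\xi$, the integrating factor
$\exp(-\int\beta/\xi)$, a second quadrature for the right-hand side, and a
separate argument for $\xi\equiv0$. One could quote the theory of linear ODEs
in place of the quadratures, but that only moves the work and still leaves the
degenerate case. Here the same relation is read as a linear algebraic equation
for $(\beta,\xi)$. We never divide by either unknown, so we never need to ask
which of them is nonzero.
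\end{remark}

The third dimension served only to remove the constant. Since that constant is
the same throughout $D$, it is enough to have the third dimension in one part
of the domain.

\begin{corollary}\label{cor:weak}
Let $u\in C^1([0,T];C^2(D))$ solve \eqref{eq:pde}. The admissible pair is
unique if both of the following hold:
\begin{enumerate}
\item[(i)] $u$ is not separable on $(0,T)\times\Omega$ for any interval
$\Omega$;
\item[(ii)] there is an interval $\Omega_0$ such that $u$ is not weakly
separable on $(0,T)\times\Omega$ for any interval $\Omega\subseteq\Omega_0$.
\end{enumerate}
Moreover, condition (i) is necessary for uniqueness.
\end{corollary}

\begin{proof}
By (ii), the proof of Theorem~\ref{thm:main} applies inside $\Omega_0$ and
gives one point $y$ with $\beta(y)=\xi(y)=0$. Evaluating the constant
$\beta v-\xi v'$ at $y$ shows that $V_0=V(u)$. Now (i) and Lemma~\ref{lem:dim}
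give \eqref{eq:two}, and the proof ends as before.

For necessity, suppose that $u=f(t)g(x)$ on $(0,T)\times\Omega$. We may take
$g\in C^2(\Omega)$ with $g\not\equiv0$: use a nonzero snapshot, or $g=1$ if
there is none. Choose a smooth $\chi$, compactly supported in $\Omega$, with
$\chi g\not\equiv0$. The pair $(\beta,\xi)=(\chi g',\chi g)$, extended by zero,
is of class $C^1$ and satisfies $\beta u-\xi u_x=0$ on $[0,T]\times D$. Adding
it to an admissible pair produces a different one.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples $D=(-1,1)$ and $T=1$.

\subsection{Example 1: Two dimensions are not enough}

Let $u=x^2+2t$. Then $V(u)$ is spanned by $1$ and $x^2$, so it has dimension
two on every interval. For each $\lambda\in\mathbb R$, the pair
$\alpha=2\lambda$, $\kappa=1+\lambda x$ is admissible, because
\[
u_t+(\alpha u)_x-(\kappa u_x)_x=2+4\lambda x-(2+4\lambda x)=0 .
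\]
Thus ``weakly separable'' cannot be replaced by ``separable'' in
Theorem~\ref{thm:main}, and (ii) cannot be omitted from
Corollary~\ref{cor:weak}.

\subsection{Example 2: Three dimensions on part of the domain}

Let $u=\varphi(x-t)$, where $\varphi(s)=s+\max(s,0)^4$ is of class $C^3$. The
pair $(\alpha,\kappa)=(1,0)$ is admissible. For $x<0$ we have $u=x-t$, which is
weakly separable, so Theorem~\ref{thm:main} does not apply.

On every interval in $(-1,0)$, the snapshots span two dimensions. On an
interval $(a,b)$ with $a>0$, the snapshots with $t<a$ have second derivatives
$12(x-t)^2$. Any three of these are linearly independent, so the snapshots
span at least three dimensions there. Hence (i) and (ii) hold with
$\Omega_0=(0,1)$, and $(1,0)$ is the only admissible pair.

\section{Conclusion}

We have reproved the uniqueness theorem of Chen, Wu and Xiu, under its original
hypotheses, by a dimension count and one determinant. The count also explains
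their two notions of separability: one dimension is used for each unknown
coefficient, and one for the constant of integration. The last of these is
needed only on an arbitrarily small part of the domain.

\end{document}
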